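# Structural adaptation below the grid resolution in multivariate functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an anisotropic random field can be reconstructed from noisy values at $M$ sites when its anisotropy has to be learned from $N$ replicates. The dimension is arbitrary, the directions and exponents of regularity may vary over the domain, and the lines of regularity may be curved. We construct one estimator whose integrated risk, away from the boundary, matches the minimax risk for known anisotropy up to a constant, for every design and every bounded noise level. It needs $N\asymp\log M$ replicates, and this order is necessary. On a regular grid, the optimal rate depends on the Diophantine properties of the directions, and is typically polynomially faster than interpolation between neighbouring pixels. A randomly placed grid is as good as the best design.

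**Keywords:** anisotropy; Diophantine approximation; directional regularity; minimax rates; multivariate functional data

## 1. Introduction

Many functional data sets consist of images, maps or volumes recorded at a common set of sites. Such objects are often smoother along ridges, fronts or fibres than across them. A good reconstruction should follow these structures, and repeated observations offer a way to find them.

Suppose that $X^{(1)},\dots,X^{(N)}$ and $X^{new}$ are independent copies of a process $X$, observed on a design $\mathcal D$ of $M$ points:
$$Y^{(j)}(x)=X^{(j)}(x)+\varepsilon^{(j)}_x,\qquad x\in\mathcal D,\quad j\in\{1,\dots,N,new\}.\tag{1}$$
The errors have variance $\sigma^2$, and the aim is to recover $X^{new}$. Kassi and Wang (2024) consider a planar process with regularities $H_1<H_2$ along unknown orthonormal directions $u_1,u_2$. They rotate the coordinates before smoothing in order to reach the squared risk $M^{-2\omega/(2\omega+1)}$, where $1/\omega=1/H_1+1/H_2$. Their analysis requires directions that are constant over the domain, a number of replicates that grows like a power of $M$, and bandwidths that exceed the mesh of the grid.

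To see what the last restriction hides, take an $n\times n$ grid, so that $M=n^2$. Interpolation between neighbouring pixels has squared error of order $M^{-H_1}$, even without noise. However, a long strip with irrational slope can be much thinner than a pixel and still contain grid points. If the strip follows $u_2$, these distant points predict the process better than the adjacent pixels do. We show that the minimax squared risk is of order
$$\Big(\frac{\sigma^2}{M}\Big)^{\frac{2\omega}{2\omega+1}}+\max_{m\in\mathbb Z^2\setminus\{0\}}\ \min_{i=1,2}\,|n\,m^\top u_i|^{-2H_i}.\tag{2}$$
The second term is of order $M^{-H_1}$ for a rational slope, and of the smaller order $M^{-2\omega}$ for a badly approximable one. For rational slopes it dominates when the noise is small, and also at a fixed noise level when $1/H_1-1/H_2>2$.

The main difficulty is to attain such rates when the anisotropy is unknown and variable. The target point is not observed and its neighbouring pixels are too inaccurate, so there is no reference value against which to check a window. We show that a window can be checked from its own observations.

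Our contributions are:

1. a framework for variable and curved anisotropy in any dimension (Section 2);
2. a selection rule that is optimal on every design and uses no estimate of a direction, an exponent or the noise level (Theorems 1 and 2);
3. a proof that order $\log M$ replicates are necessary (Theorem 3);
4. explicit optimal rates on regular and randomly placed grids (Section 4).

The longer proofs are in the Supplementary Material, which follows the discussion in Section 5.

### 1.1. Related work

Learning regularity from replicates in order to smooth a new observation is due to Golovkine, Klutchnikoff and Patilea (2022) for curves, and to Kassi, Klutchnikoff and Patilea (2025) for surfaces. The directional viewpoint of Kassi and Wang (2024) is related to that of Davies and Hall (1999). In the white noise model, Goldenshluger and Lepski (2008) adapt to an unknown rotation by comparing commuting kernels. Serdyukova (2026) gives pointwise lower bounds for an unknown fixed orientation. Blanchard, Fermanian and Marienwald (2024) learn averaging weights for high-dimensional means, each of which is observed. Variable anisotropy with a known geometry is treated by Dahmen, Dekel and Petrushev (2010). These works do not address adaptation below the resolution of the design.

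Discretization terms in minimax rates appear in Cai and Yuan (2011) and DeVore et al. (2025). Diophantine effects are known for boundaries on grids (Hall and Raimondo, 1998) and in boxcar deconvolution (Johnstone and Raimondo, 2004). The advantage of arithmetically chosen lattices for known axes is classical; see Dũng, Temlyakov and Ullrich (2018).

Our method draws on several ideas. Interpolation on data-dependent thin cells goes back to Dyn, Levin and Rippa (1990). Two-sided regularity conditions make a bias estimable, as in Giné and Nickl (2010). Minimizing an observed variation without subtracting the noise resembles the quasi-optimality rule (Bauer and Reiß, 2008). We also use norming sets (Jetter, Stöckler and Ward, 1999), the small-ball method (Mendelson, 2015), and the variance formula of Kendall (1948) for lattice point counts.

## 2. Variable directional regularity

### 2.1. Data setting and definition

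Let $d\ge2$ and $\mathcal T=[0,1]^d$, and let $\mathcal D\subset\mathcal T$ have $M\ge2$ points. The process $X$ is measurable, has second moments, and is defined on $\mathcal U=[-1,2]^d$. We fix $\delta\in(0,1/8)$ and write $\mathcal T_\delta=[\delta,1-\delta]^d$. The risk of an estimator $\widetilde X$ is
$$\mathcal R(\widetilde X,t)=\mathbb E\{\widetilde X(t)-X^{new}(t)\}^2 .$$

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set
$$\rho(s,t)=\|X(s)-X(t)\|_2,\qquad B(t,r)=\{s\in\mathcal U:\rho(s,t)\le r\}.$$
Diameters always refer to $\rho$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set. Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, let $q$ be its dimension, and let $\|P\|_S=\sup_S|P|$.

**Definition 1.** The process $X$ has a *polynomial geometry of degree* $D\ge1$ if, for some $\kappa\ge1$, the following conditions hold.

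- **(G1)** For $s,t\in\mathcal U$, we have $(|s-t|/\kappa)^\kappa\le\rho(s,t)\le\kappa|s-t|^{1/\kappa}$. For $t\in\mathcal T$ and $r>0$, we have $|B(t,2r)|\le\kappa|B(t,r)|$.
- **(G2)** Let $S\subset\mathcal T$ be non-empty, $x\in\mathcal T$ and $\lambda\ge1$. If $|P(x)|\le\lambda\|P\|_S$ for all $P\in\mathcal P_D$, then $\operatorname{diam}(S\cup\{x\})\le\kappa\lambda^\kappa\operatorname{diam}S$.
- **(G3)** For $t\in\mathcal T$, $0<r\le1/\kappa$, $s\in B(t,r)$ and $P\in\mathcal P_D$,
$$\|P\|_{B(t,2r)}\le\kappa\|P\|_{B(t,r)},\qquad |P(s)-P(t)|\le\kappa\{\rho(s,t)/r\}^{1/\kappa}\|P\|_{B(t,r)}.$$

Condition (G2) says that a point which polynomials cannot separate from a set is also close to that set for the process. Condition (G3) goes in the opposite direction. Up to the value of $\kappa$, the definition is unchanged when $\rho$ is replaced by a comparable metric.

Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $d$, $D$, $\delta$ and the constants in the hypotheses. They never depend on $N$, $M$, $\sigma$, $t$ or the design.

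### 2.2. Examples

The first sufficient condition concerns increments along lines only. Kassi and Wang measure directional regularity by the logarithmic ratio of two mean-squared increments. It is enough that ratios of this kind stay between two positive constants.

**Proposition 1.** Suppose that the first part of (G1) holds and that, for some $\kappa_0\ge1$, all $s,t\in\mathcal U$ and all $0<\lambda\le1$,
$$\kappa_0^{-1}\lambda^{\kappa_0}\rho(t,s)\le\rho\big(t,t+\lambda(s-t)\big)\le\kappa_0\lambda^{1/\kappa_0}\rho(t,s).\tag{3}$$
Then $X$ has a polynomial geometry of every degree $D\ge1$.

From now on, the exponents $H_i(t)$ lie in a fixed interval $[\underline H,\overline H]\subset(0,1)$, and $1/\omega(t)=\sum_{i=1}^d1/H_i(t)$.

**Example (Varying directions and exponents).** Let $u_1(t),\dots,u_d(t)$ be a basis whose matrix and inverse matrix are uniformly bounded. Suppose that, whenever both points lie in $\mathcal U$,
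$$\kappa_0^{-1}\max_i|y_i|^{H_i(t)}\le\rho\Big(t,\,t+\sum_iy_iu_i(t)\Big)\le\kappa_0\max_i|y_i|^{H_i(t)}.\tag{4}$$
This is a uniform, two-sided form of directional regularity, and it implies the hypotheses of Proposition 1. Apart from (4), we only ask that $u_i$ and $H_i$ be measurable. Sums of independent fractional Brownian motions in rotated coordinates satisfy (4).

The second sufficient condition allows regularity along curves.

**Proposition 2.** Let $D+1\ge\overline H/\underline H$. For each $t\in\mathcal U$, let $F_t:\mathcal U\to\mathbb R^d$ satisfy $F_t(t)=0$. Suppose that these maps are uniformly bi-Lipschitz and uniformly bounded in $C^{D+1}$, and that
$$\rho(t,s)\asymp\max_i|F_{t,i}(s)|^{H_i(t)},\qquad s,t\in\mathcal U.\tag{5}$$
Then $X$ has a polynomial geometry of degree $D$. Moreover, $|B(t,r)|\asymp r^{1/\omega(t)}$ for $t\in\mathcal T$ and $r\le1$.

**Example (Deformed fields).** Let $X(t)=\sum_iB_i(\Phi_i(t))$, where $\Phi$ is smooth and bi-Lipschitz, and the $B_i$ are independent fractional Brownian motions with indices $H_i$. Then (5) holds with $F_t=\Phi-\Phi(t)$. If $\overline H\le2\underline H$, then (4) also holds, with $u_i(t)$ the columns of the inverse Jacobian matrix. Indeed, linearizing $\Phi$ changes the right side of (5) by $O(|s-t|^{2\underline H})$, while both versions are at least $c|s-t|^{\overline H}$.

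## 3. Methodology

We work under two assumptions.

- **H1.** The errors are i.i.d., centered and independent of the paths, with $0\le\sigma\le\kappa$. Moreover, $\|\varepsilon\|_4\le\kappa\sigma$ and $\|X(s)-X(t)\|_4\le\kappa\rho(s,t)$.
- **H2.** The process has a polynomial geometry of degree $D$.

### 3.1. Selection rule

A *cell* is a non-empty set of the form $\mathcal D\cap\{G\le0\}$ with $G\in\mathcal P_{2D}$. The cells have Vapnik–Chervonenkis (VC) dimension at most $v=\dim\mathcal P_{2D}$, so there are at most $(M+1)^v$ of them.

A *window* is a probability vector $w$ on $\mathcal D$ which is the average of the uniform distributions on $q$ cells, and which is not a point mass. There are at most $(M+1)^{vq}$ windows. We write $wY=\sum_xw_xY(x)$.

The *leverage* $\Lambda(w,t)$ is the smallest $\Lambda\ge1$ such that
$$\|P\|^2_{\operatorname{supp}w\cup\{t\}}\le\Lambda^2\sum_xw_xP(x)^2\qquad\text{for all }P\in\mathcal P_D,\tag{6}$$
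and it is infinite if there is no such number. It depends only on $w$, $t$ and the design. The learning set enters through the *variation*
$$\widehat\Theta(w)=\max_{S\text{ cell}}\ \frac1N\sum_{j=1}^N\Gamma_{w,S}(Y^{(j)})^2,\qquad \Gamma_{w,S}(Y)=\sum_{x\in S}w_x\{Y(x)-wY\}.$$

> **Algorithm 1 (Reconstruction at $t$).**
> *Input:* the data (1) and the degree $D$.
> 1. Compute $\widehat\Theta(w)$ and $\Lambda(w,t)$ for every window.
> 2. Among the windows of finite leverage, let $\widehat w$ minimize $e^{\Lambda(w,t)}\widehat\Theta(w)$, breaking ties in a fixed order. If there is no such window, let $\widehat w$ be uniform on $\mathcal D$.
> 3. Return $\widehat X(t)=\widehat wY^{new}$.

The risk of a fixed window is at most
$$R(w,t)=\operatorname{diam}^2(\operatorname{supp}w\cup\{t\})+\sigma^2|w|^2 .$$
The next result is the key to the method. The variation is computed at design points only, but it controls $R(w,t)$, which includes the distance to the unobserved point $t$.

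**Proposition 3.** Under H1 and H2, we have $\mathbb E\,\widehat\Theta(w)\le C\,R(w,t)$ for every window. Moreover, with probability at least $1-M^Ce^{-cN}$,
$$R(w,t)\le C\,\Lambda(w,t)^C\,\widehat\Theta(w)$$
simultaneously for all $t\in\mathcal T$ and all windows of finite leverage at $t$.

The exponential in Algorithm 1 dominates every power of the leverage. This is why the algorithm needs none of the constants in H1 and H2.

### 3.2. Risk bounds

Define the *critical radius*
$$r_*(t)=\inf\big\{r>0:\ r^2\,\#(\mathcal D\cap B(t,r))>\sigma^2\big\}.$$
It balances bias and variance for a statistician who knows $\rho$. When $\sigma=0$, it is the $\rho$-distance from $t$ to the design. Since $B(t,r)\subset B(s,r+\rho(s,t))$, the function $r_*$ is 1-Lipschitz for $\rho$.

**Theorem 1.** Assume H1 and H2. There is a constant $\eta\in(0,1)$ such that the following statements hold for every design.

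(i) If $0<r\le1/\kappa$, $B(t,r)\subset\mathcal T$ and $r_*\le\eta r$ on $B(t,r)$, then
$$\mathcal R(\widehat X,t)\le Cr^2+M^Ce^{-cN}.$$

(ii) If $N\ge C\log M$, then
$$\int_{\mathcal T_{2\delta}}\mathcal R(\widehat X,t)\,dt\le C\int_{\mathcal T_\delta}r_*(t)^2\,dt .$$

**Theorem 2.** Assume H1 and H2, with Gaussian errors. For every design and noise level, there is a centered Gaussian process $Z$, independent of $X$, with the following properties. The metric of $X+Z$ lies between $\rho$ and $\sqrt2\rho$. When the data are generated from $X+Z$, every estimator satisfies
$$\mathcal R(\widetilde X,t)\ge c\,r_*(t)^2\qquad\text{for all }t\in\mathcal T,$$
even if it is given the law of $X+Z$.

The process $X+Z$ again satisfies H1 and H2, with a larger $\kappa$, and its critical radius lies between $r_*$ and $\sqrt2r_*$. The two theorems therefore identify the minimax integrated risk over the processes whose metric is comparable to a given $\rho$, up to constants and the margin $\delta$. Algorithm 1 attains it for each $\rho$ separately, with no logarithmic loss.

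### 3.3. Identification issues

On a grid, waves with different orientations can produce the same data. This limits what a small learning set can achieve. The *regular grid* is $\mathcal D=n^{-1}\mathbb Z^d\cap(0,1]^d$, with $M=n^d$. Statements about grids hold for all $n$ larger than a constant.

**Theorem 3.** Let $d=2$ and $H_1<H_2$, and fix two orthonormal bases with $u_1\ne\pm u_1'$. On the regular grid, there are two processes satisfying H1 and (4) for the respective bases, with constants independent of $n$, such that every estimator has
$$\int_{\mathcal T_{2\delta}}\mathcal R(\widetilde X,t)\,dt\ge c\,2^{-N}M^{-H_1}$$
for one of them. If only the upper bound in (4) is imposed, with the corresponding upper bound on fourth moments, the factor $2^{-N}$ can be removed.

*Proof.* Choose $a,a'$ with $au_1-a'u_1'=(1,0)^\top$. For $\varphi$ uniform on $[0,2\pi]$, set
$$f(t)=n^{-H_1}\cos(2\pi na\,u_1^\top t+\varphi),\qquad f'(t)=n^{-H_1}\cos(2\pi na'\,u_1'^\top t+\varphi).$$
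The two waves coincide on the grid, and $\mathbb E\{f(t)-f'(t)\}^2=2M^{-H_1}\sin^2(\pi nt_1)$. Also $|f(s)-f(t)|\le C|u_1^\top(s-t)|^{H_1}$, and likewise for $f'$.

Toss a fair coin, and let $X$ be either $f$ or a sum of independent fractional Brownian motions $B_1(u_1^\top t)+B_2(u_2^\top t)$ with indices $H_1,H_2$. Define $X'$ in the same way. Both processes satisfy H1 and (4).

Couple the two experiments by using the same coins, phases and errors. With probability $2^{-N-1}$ all the paths are waves, and the two data sets are then identical. On this event the two squared errors at $t$ add up to at least $\{f(t)-f'(t)\}^2/2$. Integration gives the first claim. For the second, take $X=f$ and $X'=f'$. ∎

If $\sigma=0$ and both slopes are badly approximable, the optimal rate is $M^{-2\omega}$ by Corollary 1 below. Attaining it requires $N\ge(2\omega-H_1)\log_2M-O(1)$, and $2\omega>H_1$. The order $\log M$ in Theorem 1 is therefore sharp. The last claim of Theorem 3 shows that a lower bound on the increments cannot be dispensed with.

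## 4. Applications

### 4.1. Smoothing on a regular grid

Under (4), define
$$\gamma(t)=\max_{m\in\mathbb Z^d\setminus\{0\}}\ \min_{1\le i\le d}|n\,m^\top u_i(t)|^{-H_i(t)},\qquad e(t)=\max\Big\{\Big(\frac{\sigma^2}M\Big)^{\frac{\omega(t)}{2\omega(t)+1}},\ \gamma(t)\Big\}.$$

**Theorem 4.** Assume H1 and (4), and let $N\ge C\log M$. On the regular grid, Algorithm 1 with any fixed $D\ge1$ satisfies
$$\mathcal R(\widehat X,t)\le C\,e(t)^2,\qquad t\in\mathcal T_{2\delta}.$$
Conversely, $\int_{\mathcal T_\delta}r_*^2\ge c\int_{\mathcal T_{2\delta}}e^2$. In all cases, $cM^{-\omega(t)}\le\gamma(t)\le Cn^{-\underline H}$.

Together with Theorem 2, this proves (2) and extends it to varying directions and exponents in any dimension. In the plane, the arithmetic term can be described further. Recall that the irrationality exponent of an irrational number $x$ is the supremum of the $\mu$ such that $|x-p/k|\le k^{-\mu}$ for infinitely many fractions $p/k$. The number $x$ is badly approximable if $\inf_{p,k} k^2|x-p/k|>0$.

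**Corollary 1.** Let $d=2$, with constant exponents $H_1<H_2$, and let $\alpha(t)$ be the angle of $u_2(t)$. The constants below may depend on $\alpha$.

(i) If $\alpha$ is constant and $\tan\alpha\in\mathbb Q\cup\{\infty\}$, then $\gamma^2\asymp M^{-H_1}$.

(ii) If $\alpha$ is constant and $\tan\alpha$ is badly approximable, then $\gamma^2\asymp M^{-2\omega}$.

(iii) If $\alpha$ is constant and $\tan\alpha$ has irrationality exponent $\mu\in[2,\infty]$, then
$$\limsup_{n\to\infty}\frac{\log\gamma^2}{\log M}=-\frac{\mu H_1H_2}{H_1+(\mu-1)H_2},$$
where the right side is $-H_1$ for $\mu=\infty$.

(iv) If $\alpha(t)$ has a bounded density when $t$ is uniform on $\mathcal T$, then $\int_{\mathcal T}\gamma^2\asymp M^{-2\omega}$.

*Proof.* Since $|m|\asymp\max_i|m^\top u_i|$ and $H_1<H_2$,
$$\gamma\asymp\max_{m\ne0}\min\big\{(n|m|)^{-H_1},\ |n\,m^\top u_2|^{-H_2}\big\}.\tag{7}$$
For (i), take $m$ orthogonal to $u_2$.

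Put $\beta(\nu)=(\nu+1)H_1H_2/(H_1+\nu H_2)$. Suppose that $|m^\top u_2|\ge c|m|^{-\nu}$ for all $m\ne0$. Bound the minimum in (7) by the geometric mean with weights proportional to $\nu H_2$ and $H_1$. The powers of $|m|$ cancel, and $\gamma^2\le CM^{-\beta(\nu)}$. With $\nu=1$ and the lower bound on $\gamma$ in Theorem 4, this gives (ii).

Suppose instead that $|m^\top u_2|\le C|m|^{-\nu}$ for infinitely many $m$. For these $m$, the choice $n=\lceil|m|^{(H_1+\nu H_2)/(H_2-H_1)}\rceil$ gives $\gamma^2\ge cM^{-\beta(\nu)}$. The first case holds for $\nu>\mu-1$ and the second for $0<\nu<\mu-1$, which proves (iii).

For (iv), the right side of (7) exceeds $r$ only if some $m\neq0$ satisfies $|m|<a:=r^{-1/H_1}/n$ and $|m^\top u_2(t)|<b:=r^{-1/H_2}/n$. The set of such $t$ has volume at most
$$C\sum_{0<|m|<a}\frac b{|m|}\le Cab=\frac C{Mr^{1/\omega}}.$$
Integrate this bound against $2r\,dr$ over $r\ge M^{-\omega}$, using $1/\omega>2$. The lower bound again comes from Theorem 4. ∎

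Thus the angles $\pi/4$ and $\pi/3$ give the worst and the best discretization rates, respectively. By (iv), a direction that turns steadily across the domain also gives the best rate. An example is the deformation $\Phi(t)=(t_1+t_2^2,t_2)$ with $H_1<H_2\le2H_1$.

### 4.2. Curved anisotropy and randomly placed grids

An unfavourable alignment can be avoided without any knowledge of the process. A *randomly placed grid* is $\mathcal T\cap(\tau/n)U(\mathbb Z^d+z)$, where $\tau$, $U$ and $z$ are uniform on $[1,2]$, $SO(d)$ and $[0,1]^d$. They are independent of each other, of the paths and of the errors. This design has of order $n^d$ points.

**Theorem 5.** Assume H1 and the hypotheses of Proposition 2. Let $N\ge C\log n$, $t\in\mathcal T_{2\delta}$ and $\omega=\omega(t)$.

(i) On the regular grid, if $(\sigma^2/M)^{\omega/(2\omega+1)}\ge n^{-\underline H}$, then $\mathcal R(\widehat X,t)\le C(\sigma^2/M)^{2\omega/(2\omega+1)}$.

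(ii) On a randomly placed grid, the risk averaged over the placement is at most
$$C\big\{(\sigma^2/n^d)^{2\omega/(2\omega+1)}+n^{-2d\omega}\big\}.$$

(iii) If $\omega$ is constant, then every design of $M$ points satisfies
$$\int_{\mathcal T_{2\delta}}r_*^2\ge c\big\{(\sigma^2/M)^{2\omega/(2\omega+1)}+M^{-2\omega}\big\}.$$

By Theorem 2, no design improves on the rate in (ii) when $\omega$ is constant, even one tailored to the true anisotropy.

## 5. Conclusion and discussion

### 5.1. Computational considerations

The cells correspond to faces of an arrangement of $M$ hyperplanes in $\mathbb R^v$, and the leverage is found by linear algebra. For fixed $d$ and $D$, Algorithm 1 therefore takes $NM^{O(1)}$ arithmetic operations. The exponent is large, and a practical implementation would need a smaller family of windows. We have not studied the method numerically.

### 5.2. Scope of the optimality

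Our lower bounds are minimax over processes with comparable mean-squared increments. A process with further structure, such as an exactly additive one, may be easier to reconstruct. The upper bounds exclude a boundary layer, and the degree $D$ must be supplied, with $D=1$ sufficient under (3) or (4). The proof of Theorem 3 uses mixtures, so it leaves open whether fewer replicates suffice for Gaussian processes.

## Supplementary Material

### S.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\lambda_0=(2\kappa_0)^{-\kappa_0}$. If $s\in B(t,2r)$, then $t+\lambda(s-t)\in B(t,r)$ for $0\le\lambda\le\lambda_0$. This gives volume doubling. It also gives the first part of (G3), because the supremum norms on $[0,\lambda_0]$ and $[0,1]$ are equivalent for univariate polynomials of degree at most $D$.

For the second part of (G3), take $r$ small enough that $B(t,r)$ avoids $\partial\mathcal U$. For $s\ne t$, put $A=\{r/(\kappa_0\rho(s,t))\}^{1/\kappa_0}$. The claim is trivial if $A<1$. Otherwise, by (3), the points $t+a(s-t)$ with $0\le a\le A$ lie in $B(t,r)$ as long as they lie in $\mathcal U$. They cannot reach $\partial\mathcal U$, so they all lie in $B(t,r)$. Markov's inequality for polynomials on this segment gives $|P(s)-P(t)|\le2D^2A^{-1}\|P\|_{B(t,r)}$.

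For (G2), adding to a set all segments between its points multiplies its diameter by at most $1+2\kappa_0$. By Carathéodory's theorem, the closed convex hull $K$ of $S$ has $\operatorname{diam}K\le C\operatorname{diam}S$. Fix $s_0\in S$. Applying the hypothesis of (G2) to affine functions that vanish at $s_0$ shows that $x-s_0=\lambda(y-y')$ for some $y,y'\in K$. Hence
$$y'+\frac{x-y'}{1+\lambda}=\frac{s_0+\lambda y}{1+\lambda}\in K,$$
and (3) yields $\rho(y',x)\le\kappa_0(1+\lambda)^{\kappa_0}\operatorname{diam}K$. ∎

*Proof of Proposition 2.* The first part of (G1) is immediate from (5). Fix $t\in\mathcal T$ and write $[y]=\max_i|y_i|^{H_i(t)}$, which is subadditive. Let $\Psi$ be the Taylor polynomial of degree $D$ of $F_t^{-1}$ at $0$. By the inverse function theorem, $\Psi$ is bi-Lipschitz on a Euclidean ball of fixed radius, and the image contains a Euclidean ball of fixed radius around $t$. For small $y$, the point $y'=F_t(\Psi(y))$ satisfies $|y'-y|\le C|y|^{D+1}$, so that
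$$[y'-y]\le C|y|^{\overline H}\le C\min\{[y],[y']\}.$$
Thus $\rho(t,\Psi(y))\asymp[y]$. With $\Pi(r)=\{y:[y]\le r\}$, we obtain for small $r$
$$\Psi(\Pi(r/C))\subset B(t,r)\subset\Psi(\Pi(Cr)).$$
This proves the volume estimate and doubling for small radii. For the remaining radii, the volumes are bounded above and below by constants.

Write $P\circ\Psi=\sum_\beta a_\beta y^\beta$, a polynomial of degree at most $D^2$. Rescaling to the unit cube shows that its supremum on $\Pi(r)$ is comparable to $\max_\beta|a_\beta|r^{\sum_i\beta_i/H_i(t)}$. The exponents are at most $D^2/\underline H$, and at least $1$ when $\beta\neq0$. Applied to $P$ and to $P-P(t)$, this gives (G3).

For (G2), fix $s_0\in S$, and let $\Delta=\operatorname{diam}S$ and $H_i=H_i(s_0)$. On $S$ we have $|F_{s_0,i}|\le C\Delta^{1/H_i}$ and $|s-s_0|\le\ell:=C\Delta^{1/\overline H}$. The hypothesis applied to affine functions gives $|x-s_0|\le\lambda\ell$. Applied to the Taylor polynomial of $F_{s_0,i}$ at $s_0$, it gives
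$$|F_{s_0,i}(x)|\le C\lambda(\Delta^{1/H_i}+\ell^{D+1})+C(\lambda\ell)^{D+1}\le C\lambda^{D+1}\Delta^{1/H_i}.$$
Hence $\rho(s_0,x)\le C\lambda^{D+1}\Delta$. ∎

### S.2. Geometric lemmas

We use two standard facts.

*Packing.* Let $0<a\le1$. A subset of $\mathcal T$ of diameter at most $\Delta$ contains at most $Ca^{-C}$ points at mutual distances greater than $a\Delta$. Indeed, the balls of radius $a\Delta/2$ around these points are disjoint and lie in the ball of radius $2\Delta$ around any one of them, so (G1) applies. In particular, the set is covered by $Ca^{-C}$ balls of radius $a\Delta$ centered in it.

*Interpolation nodes.* Let $V$ be compact and non-empty, and let $k\le q$ be the dimension of the restriction of $\mathcal P_D$ to $V$. Choose $s_1,\dots,s_k\in V$ to maximize the absolute value of the evaluation determinant of a basis. Cramer's rule gives $L_1,\dots,L_k\in\mathcal P_D$ such that, on $V$,
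$$|L_i|\le1\qquad\text{and}\qquad P=\sum_iP(s_i)L_i\quad\text{for all }P\in\mathcal P_D.\tag{8}$$

**Lemma 1.** Every non-empty $V\subset\mathcal D$ is contained in a cell $S$ such that $\rho(x,y)\le C_1\operatorname{diam}V$ for all $x\in S$ and $y\in V$, where $C_1=\kappa q^\kappa$.

*Proof.* Take the $L_i$ from (8), and a basis $(R_l)$ of the polynomials in $\mathcal P_D$ that vanish on $V$. Let
$$S=\mathcal D\cap\Big\{\sum_iL_i^2+T\sum_lR_l^2\le k\Big\},$$
with $T$ so large that all the $R_l$ vanish on $S$. This is possible because $\mathcal D$ is finite. Then $V\subset S$, and the identity in (8) holds on $S$. By the Cauchy–Schwarz inequality, $|P(x)|\le q\|P\|_V$ for $x\in S$. Now apply (G2). ∎

**Lemma 2.** Let $w$ be a window with $\Lambda=\Lambda(w,t)<\infty$, and let $\Delta=\operatorname{diam}(\operatorname{supp}w\cup\{t\})$. There are cells $S_1,S_2$ and points $x_1,x_2$ such that
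$$\rho(x_1,x_2)\ge c\Lambda^{-C}\Delta,\qquad S_i\subset B\big(x_i,\rho(x_1,x_2)/4\big),\qquad w(S_i)\ge c\Lambda^{-C}.$$

*Proof.* Put $b=\{2\kappa(2\Lambda)^\kappa\}^{-1}$ and $a=b/(8C_1)$. Cover $\operatorname{supp}w$ by $J\le C\Lambda^C$ balls of radius $a\Delta$. Call a ball heavy if its $w$-mass is at least $1/(2J\Lambda^2)$. Let $V$ be the set of points of $\operatorname{supp}w$ that lie in a heavy ball. The mass outside $V$ is at most $1/(2\Lambda^2)$, so (6) gives
$$\sum_xw_xP(x)^2\le\|P\|_V^2+\frac12\sum_xw_xP(x)^2 .$$
Using (6) again, $|P(x)|\le2\Lambda\|P\|_V$ for every $x\in\operatorname{supp}w\cup\{t\}$. By (G2), $\operatorname{diam}V\ge b\Delta$.

Choose $x_1,x_2\in V$ that realize this diameter. Apply Lemma 1 to the part of $\operatorname{supp}w$ in a heavy ball containing $x_i$. The resulting cell $S_i$ has mass at least $1/(2J\Lambda^2)$, and it lies within distance $2C_1a\Delta=b\Delta/4$ of $x_i$. ∎

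### S.3. Proof of Proposition 3

*Bound on the expectation.* We have $\mathbb E\widehat\Theta(w)\le\mathbb E\max_S\Gamma_{w,S}(Y)^2$. For the signal,
$$\max_S|\Gamma_{w,S}(X)|\le\sum_{x,y}w_xw_y|X(x)-X(y)|,$$
and the right side has $L^2$ norm at most $\operatorname{diam}(\operatorname{supp}w)$.

For the noise, we use the chaining bound for a class of VC dimension at most $v$. It states that, for independent random signs $\zeta_x$ and real numbers $a_x$,
$$\mathbb E\max_S\Big(\sum_{x\in S}\zeta_xa_x\Big)^2\le C_v\sum_xa_x^2;$$
see van der Vaart and Wellner (1996, Sections 2.2 and 2.6). Symmetrization, followed by this bound with $a_x=w_x\varepsilon_x$, gives $\mathbb E\max_S\Gamma_{w,S}(\varepsilon)^2\le C\sigma^2|w|^2$.

*Tools for the lower bound on $\widehat\Theta$.* If $\|T\|_4\le5\kappa\|T\|_2$, the Paley–Zygmund inequality gives $\mathbb P(T^2\ge\|T\|_2^2/2)\ge c$. If $\mathbb P(T^2\ge a)\ge p$, then Chernoff's bound for independent copies $T_j$ gives
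$$\mathbb P\Big(\frac1N\sum_jT_j^2<ap/2\Big)\le e^{-Np/8}.\tag{9}$$
Finally, every linear combination $\xi$ of the errors satisfies $\|\xi\|_4\le2\kappa\|\xi\|_2$, as one sees by expanding the fourth power.

*The diameter.* For a window $w$ and cells $S_1,S_2$ of positive mass, put
$$T=\frac{\Gamma_{w,S_1}(Y)}{w(S_1)}-\frac{\Gamma_{w,S_2}(Y)}{w(S_2)}.$$
This is the difference between the weighted averages of $Y$ over the two cells. There are at most $M^C$ triples $(w,S_1,S_2)$. By (9), outside an event of probability $M^Ce^{-cN}$, we have $N^{-1}\sum_jT_j^2\ge c\|T\|_2^2$ for all triples with $\|T\|_4\le5\kappa\|T\|_2$.

Take the cells of Lemma 2, and let $h=\rho(x_1,x_2)$. Split $T=A+\xi$ into signal and noise. Then $\|A-\{X(x_1)-X(x_2)\}\|_2\le h/2$, so $\|A\|_2\ge h/2$. By H1, $\|A\|_4\le3\kappa h/2$. Since $\|T\|_2^2=\|A\|_2^2+\|\xi\|_2^2$, it follows that $\|T\|_4\le5\kappa\|T\|_2$. Outside the exceptional event,
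$$\Delta^2\le C\Lambda^Ch^2\le C\Lambda^C\frac1N\sum_jT_j^2\le\frac{C\Lambda^C\,\widehat\Theta(w)}{\min_iw(S_i)^2}\le C\Lambda^{C}\,\widehat\Theta(w).$$

*The variance.* A window is not a point mass, so each of its weights is at most $1-1/(2q)$. Sweeping a half-space in a generic direction therefore gives a cell $S$ with $1/(4q)\le w(S)\le1-1/(4q)$. The coefficient of $Y(x)$ in $\Gamma_{w,S}$ is $w_x\{\mathbb I_S(x)-w(S)\}$. Hence the noise part of $\Gamma_{w,S}(Y)$ has variance at least $\sigma^2|w|^2/(4q)^2$.

Conditionally on $X$, the signal part is a constant and the Paley–Zygmund inequality applies. It gives $\mathbb P\{\Gamma_{w,S}(Y)^2\ge c\sigma^2|w|^2\}\ge c$. By (9) and a union bound, $\sigma^2|w|^2\le C\widehat\Theta(w)$ for all windows, outside an event of probability $M^Ce^{-cN}$. ∎

### S.4. Proof of Theorem 1

Conditionally on the learning set, the risk is at most $R(\widehat w,t)$, which is always at most $C$. On the event of Proposition 3, every window $w$ of finite leverage satisfies
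$$R(\widehat w,t)\le Ce^{\Lambda(\widehat w,t)}\widehat\Theta(\widehat w)\le Ce^{\Lambda(w,t)}\widehat\Theta(w).$$
Taking expectations,
$$\mathcal R(\widehat X,t)\le Ce^{\Lambda(w,t)}R(w,t)+M^Ce^{-cN}.\tag{10}$$

*Part (i).* We construct a window of bounded leverage. The ball $B(t,r)$ is compact with non-empty interior, so (8) provides $q$ nodes $s_i\in B(t,r)$. For $P\in\mathcal P_D$, put $p=\max_i|P(s_i)|$. By (8) and (G3), $\|P\|_{B(t,2r)}\le\kappa qp$.

Since $r_*(s_i)<2\eta r$, the set $\mathcal D\cap B(s_i,2\eta r)$ has more than $\sigma^2/(2\eta r)^2$ points. In particular, it is non-empty. By Lemma 1, it is contained in a cell $S_i\subset B(s_i,6C_1\eta r)$. Fix $\eta$ so that $\kappa^2q(6C_1\eta)^{1/\kappa}\le1/2$. Then $S_i\subset B(s_i,r)\subset B(t,2r)$, and (G3) at the center $s_i$ gives $|P-P(s_i)|\le p/2$ on $S_i$.

Let $w$ be the average of the uniform distributions on the $S_i$. Then $\sum_xw_xP(x)^2\ge p^2/(4q)$ for every $P$. Thus $w$ is not a point mass, and $\Lambda(w,t)\le2\kappa q^{3/2}$. Moreover, $|w|^2\le\max_i1/\#S_i$, so $R(w,t)\le20r^2$. Now apply (10).

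*Part (ii).* By (G1), there is a constant $\bar r\le1/\kappa$ such that $B(t,2\bar r)\subset\mathcal T_\delta$ for all $t\in\mathcal T_{2\delta}$. For $t\in\mathcal T$, define
$$\mathfrak M(t)=\sup_{r>0}\frac1{|B(t,r)|}\int_{B(t,r)\cap\mathcal T_\delta}r_* .$$
The Hardy–Littlewood maximal theorem for doubling measures gives
$$\int_{\mathcal T}\mathfrak M^2\le C\int_{\mathcal T_\delta}r_*^2 .\tag{11}$$
See Heinonen (2001, Chapter 2); the covering proof uses doubling only at the centers of the balls.

Let $t\in\mathcal T_{2\delta}$, $r\le\bar r$ and $0<a\le1$. We claim that
$$r_*(s)\ge ar\ \text{ for some }s\in B(t,r)\quad\Longrightarrow\quad r\le C_a\,\mathfrak M(t).\tag{12}$$
Indeed, $r_*\ge ar/2$ on $B(s,ar/2)$. This ball lies in $B(t,2r)\subset B(s,3r)$, so by doubling it fills a fixed fraction of $B(t,2r)$.

Call a radius $r$ *good* if $r_*\le\eta r$ on $B(t,r)$, and *bad* otherwise. Let $r$ be the first bad radius in the sequence $\bar r,\bar r/2,\bar r/4,\dots$ Then $\mathcal R(\widehat X,t)\le Cr^2+M^Ce^{-cN}$. This is trivial if $r=\bar r$, and otherwise follows from part (i) at the radius $2r$. By (12),
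$$\mathcal R(\widehat X,t)\le C\,\mathfrak M(t)^2+M^Ce^{-cN}.$$
If no radius in the sequence is bad, the same bound follows from part (i) by letting the radius tend to zero.

Finally, half of $\mathcal T_\delta$ is at Euclidean distance at least $cM^{-1/d}$ from $\mathcal D$. By (G1), $\int_{\mathcal T_\delta}r_*^2\ge M^{-C}$. This absorbs the remainder when $N\ge C\log M$, and (11) completes the proof. ∎

### S.5. Proof of Theorem 2

For $k\in\mathbb Z$, let $A_k=\{t\in\mathcal T:2^k\le r_*(t)<2^{k+1}\}$. Choose a maximal set $\mathcal N_k\subset A_k$ with mutual distances greater than $2^{k-2}$. For $x\in\mathcal N_k$, put $g_x=\{2^{k-1}-\rho(x,\cdot)\}_+$.

If $g_x(s)>0$, then $2^{k-1}<r_*(s)<5\cdot2^{k-1}$. For a given $s$, this leaves at most three values of $k$. By the packing bound, at most a constant number $K$ of the functions $g_x$ are non-zero at $s$. With independent standard normal variables $\xi_x$, set
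$$Z=(2K)^{-1/2}\sum_k\sum_{x\in\mathcal N_k}\xi_xg_x .$$
Each $g_x$ is 1-Lipschitz, so $\|Z(s)-Z(t)\|_2\le\rho(s,t)$. This proves the claim about the metric.

There is nothing more to prove at points where $r_*=0$. For $t\in A_k$, choose $x\in\mathcal N_k$ with $\rho(x,t)\le2^{k-2}$. Then $g_x(t)\ge r_*(t)/8$. Since $2^{k-1}<r_*(x)$,
$$\sum_{y\in\mathcal D}g_x(y)^2\le4^{k-1}\,\#\big(\mathcal D\cap B(x,2^{k-1})\big)\le\sigma^2 .$$
Reveal to the estimator $X^{new}$ and all coefficients of $Z^{new}$ except $\xi_x$. The learning set is independent of $\xi_x$. The last display shows that the posterior variance of $\xi_x$ is at least $1/2$; it equals $1$ when $\sigma=0$. The risk at $t$ is therefore at least $g_x(t)^2/(4K)\ge r_*(t)^2/(256K)$. ∎

### S.6. Proof of Theorem 4

We use Khinchine's flatness theorem (see Kannan and Lovász, 1988). It provides a constant $A=A(d)\ge1$ with the following property. If a convex body contains no integer point, then for some $m\in\mathbb Z^d\setminus\{0\}$ the range of $x\mapsto m^\top x$ on the body has length at most $A$.

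**Lemma 3.** Let $K$ be a symmetric convex body with $\max_{x\in K}n\,m^\top x\ge1$ for all $m\in\mathbb Z^d\setminus\{0\}$. Then $M|AK|\ge1$. Every translate of $2AK$ contains at least $M|K|$ points of $n^{-1}\mathbb Z^d$, and every translate of $K$ contains at most $M|2AK|$ of them.

*Proof.* By the flatness theorem, every translate of $AK$ meets the lattice. So $AK$ contains a measurable fundamental domain $\Omega$, of volume $1/M$. The tiles $x+\Omega$ that meet $s+K$ cover it, and they have $x\in s+2AK$. The tiles with $x\in s+K$ are disjoint and lie in $s+2AK$. ∎

Let $K_t(r)=\{\sum_iy_iu_i(t):|y_i|\le r^{1/H_i(t)}\}$, whose volume is of order $r^{1/\omega(t)}$. For $t\in\mathcal T$, small $r$ and $b\ge1$,
$$t+K_t(r/\kappa_0)\subset B(t,r)\subset t+K_t(\kappa_0r),\qquad bK_t(r)\subset K_t(br)\subset b^{1/\underline H}K_t(r).$$
By the definition of $\gamma$, Lemma 3 applies to $K_t(r)$ whenever $r\ge\gamma(t)$. In particular, $\gamma(t)\ge cM^{-\omega(t)}$. Since $\max_i|m^\top u_i|\ge c|m|$, the maximum defining $\gamma$ is attained and $\gamma\le Cn^{-\underline H}$. Hence $e\to0$ uniformly as $n\to\infty$. Fix $t\in\mathcal T_{2\delta}$, and write $e=e(t)$ and $\omega=\omega(t)$.

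*Upper bound.* Let $r=Le$ for a large constant $L$, and let $s\in B(t,r)$. Since $B(t,r)\subset B(s,2r)$, the body $K_s(2\kappa_0r)$ contains a translate of $K_t(r/\kappa_0)$. By symmetry and convexity, it contains $K_t(r/\kappa_0)$ itself. Therefore
$$(L/\kappa_0)K_t(e)\subset K_s(2\kappa_0r)\subset(2\kappa_0^2/\eta)^{1/\underline H}K_s(\eta r/\kappa_0).$$
For large $L$, the ball $B(s,\eta r)$ thus contains $s+2AK_t(e)$. By Lemma 3, it contains at least $cMe^{1/\omega}$ design points. As $Me^{2+1/\omega}\ge\sigma^2$, a further increase of $L$ gives $r_*(s)\le\eta r$. Theorem 1(i) applies, and its remainder is at most $e^2$ when $N\ge C\log M$.

*Lower bound.* Suppose first that $e>\gamma(t)$. By Lemma 3, the ball $B(t,e/\kappa_0)$ contains at most $CMe^{1/\omega}=C\sigma^2/e^2$ design points. So $r_*(t)\ge ce$.

Suppose next that $e=\gamma(t)$, and let $m$ attain the maximum. Then $\max_i|n\,m^\top u_i(t)|e^{1/H_i(t)}=1$. The affine function $P(x)=n\,m^\top(x-t)$ takes every value in $[-1,1]$ on $t+K_t(e)$, and it is bounded by $C$ on $B(t,2\kappa_0e)$. Choose $s\in t+K_t(e)\subset B(t,\kappa_0e)$ with $n\,m^\top s\in\mathbb Z+1/2$. Every design point $x$ has $|P(x)-P(s)|\ge1/2$. Condition (G3) on $B(s,\kappa_0e)$ then gives $\rho(s,x)\ge ce$, so $r_*(s)\ge ce$.

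In both cases, (12) gives $e(t)\le C\,\mathfrak M(t)$. Now apply (11). ∎

### S.7. Proof of Theorem 5

By Proposition 2 and doubling, for $r\le\bar r$ and $s\in B(t,r)$,
$$|B(s,\eta r/2)|\ge cr^{1/\omega}.\tag{13}$$
In parts (i) and (ii), the remainder in Theorem 1(i) is negligible because $N\ge C\log n$.

*Part (i).* Let $r=L(\sigma^2/M)^{\omega/(2\omega+1)}$, with $L$ large. Each pixel has diameter at most $Cn^{-\underline H}\le\eta r/2$. For $s\in B(t,r)$, the ball $B(s,\eta r)$ therefore contains at least $M|B(s,\eta r/2)|$ design points. By (13), this number exceeds $\sigma^2/(\eta r)^2$. So $r$ is good, and Theorem 1(i) applies.

*Part (ii).* Let $E\subset\mathcal T$ be measurable. Given $(\tau,U)$, the count $\#(\mathcal D\cap E)$ has mean $(n/\tau)^d|E|$. By Parseval's identity in $z$, its conditional variance is
$$(n/\tau)^{2d}\sum_{m\ne0}\big|\widehat{\mathbb I}_E(nUm/\tau)\big|^2,$$
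where $\widehat{\mathbb I}_E$ is the Fourier transform of the indicator of $E$.

The random vector $nUm/\tau$ has density at most $C|\xi|^{-d}$ at $\xi$, and this density vanishes unless $|m|\le2|\xi|/n$. The sum of these densities over $m\ne0$ is thus at most $Cn^{-d}$. By Plancherel's theorem, the expected conditional variance is at most $Cn^d|E|$. Chebyshev's inequality gives
$$\mathbb P\big\{\#(\mathcal D\cap E)<2^{-d-1}n^d|E|\big\}\le\frac C{n^d|E|}.\tag{14}$$

Let $r_0=\max\{L(\sigma^2/n^d)^{\omega/(2\omega+1)},\,n^{-d\omega}\}$ with $L$ large, and let $r_0\le r\le\bar r$. Cover $B(t,r)$ by at most $C$ balls of radius $\eta r/2$ centered in it. If each contains more than $\sigma^2/(\eta r)^2$ design points, then $r$ is good. By (13) and (14), $r$ is bad with probability at most $Cn^{-d}r^{-1/\omega}$.

Apply Theorem 1(i) at the first good radius among those $r_j=2^jr_0$ that do not exceed $\bar r$. If there is none, use the bound $\mathcal R\le C$. The averaged risk is at most
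$$Cr_0^2+C\sum_{j\ge0}r_{j+1}^2\,n^{-d}r_j^{-1/\omega}\le Cr_0^2,$$
because $1/\omega\ge2/\overline H>2$ and $n^dr_0^{1/\omega}\ge1$.

*Part (iii).* For $r\le1$, Fubini's theorem and Proposition 2 give
$$\int_{\mathcal T}\#\big(\mathcal D\cap B(s,r)\big)\,ds\le CMr^{1/\omega}.$$
If $r_*(s)<r$, the integrand is at least $\max\{1,\sigma^2/r^2\}$. Take $r=c\max\{(\sigma^2/M)^{\omega/(2\omega+1)},M^{-\omega}\}$ with $c$ small. By Markov's inequality, $r_*\ge r$ on at least half of $\mathcal T_{2\delta}$. ∎
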